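\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Blind Estimation of Graph Channels]{Blind Estimation of Shift-Invariant Graph Channels via Complex Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Blind deconvolution, channel estimation, phase retrieval, graph signals}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a theorem of Zare, Shi and Sun, which states that a shift-invariant graph channel can be estimated, up to a global sign, from its noisy outputs and the covariance of a nonstationary source. We combine two frequency responses into one complex number, whose square is a linear function of the output covariance. The error bound then follows from factoring a difference of two squares. The proof treats the same estimator with the same probability of success, under a weaker hypothesis and with a sharper conclusion. The accompanying bounds for blind deconvolution are also recovered.
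\end{abstract}

\maketitle

\section{Introduction}

Data on a network are often observed only after they have been distorted by an unknown graph filter. In this paper, we study the model
\begin{equation}\label{model}
{\bf y}_m={\bf H}{\bf x}_m+{\bf n}_m,\qquad 1\le m\le M,
\end{equation}
in which ${\bf H}$ is a shift-invariant channel and ${\bf n}_m$ is white noise. The observer knows the outputs ${\bf y}_m$ and the covariance of the sources ${\bf x}_m$, but knows neither the channel nor the noise level.

The identification of a graph filter from input and output covariances was studied by Shafipour, Segarra, Marques and Mateos \cite{SSMM}, for an unknown graph. For a known graph, Zare, Shi and Sun \cite{ZSS} proposed an explicit estimator of the frequency responses of ${\bf H}$. It computes their magnitudes in closed form and then passes their signs along a spanning tree, following the phase retrieval method of Li, Cheng, Han, Sun and Shi \cite{LCHSS}. The main theorem, \cite[Theorem 3.4]{ZSS}, bounds the error of this estimator up to a global sign.

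The only proof of that theorem known to us is the original one. It solves a quadratic system for each pair of correlated frequencies, and controls the resulting radicals by bounding the derivative of an auxiliary interpolating function. This gives error estimates for the squared magnitudes and the noise variance. It then uses a noise-dependent perturbation bound for correlation coefficients to compare an empirical graph with a population graph, and the latter with the graph of the source.

Our proof starts from the identity
\begin{equation}\label{square}
(a+ib)^2=(a^2+\sigma^2)-(b^2+\sigma^2)+2iab.
\end{equation}
When $a$ and $b$ are two normalized frequency responses, each of the three terms on the right is a known multiple of an entry of the output covariance. The magnitude estimator of \cite{ZSS} turns out to be a quadratic mean of real parts of empirical square roots of \eqref{square}. Its error can therefore be read off from $w^2-z^2=(w-z)(w+z)$; see Proposition \ref{mag.prop}. For the signs, it is enough that the relevant covariance entries have relative error at most $1/3$; see Theorem \ref{main.thm}. These two observations replace all the steps listed above. They also remove the requirement that the covariance error be small compared with the noise variance, and they give a bound that does not blow up at a weak frequency whose neighbors are strong.

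The tools have precedents. A complex square root of second moments is a classical way to find the line of best fit to points in the plane; see Minda and Phelps \cite{MP}. The product $\|{\bf u}-{\bf v}\|_2\|{\bf u}+{\bf v}\|_2$ is the measure of error used by Eldar and Mendelson \cite{EM} in real phase retrieval. The comparison of an edge measurement with its error, followed by propagation over a connected graph, appears in \cite[Theorem IV.1]{LCHSS}. Our contribution is to recognize the complex square root in the estimator of \cite{ZSS} and to base the analysis on it. No result from these papers is used in our proofs.

Section \ref{prelim.sec} fixes the notation. Section \ref{main.sec} describes the estimator, proves the main theorem, and derives the deconvolution bounds. Section \ref{cycle.sec} compares the old and new bounds on cycle graphs. The Appendix contains a standard moment estimate for the empirical covariance.

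\section{Preliminaries on graph signals and channels}\label{prelim.sec}

In this section, we collect the three notions that we need.

\begin{enumerate}
\item \textit{Graph Fourier transform}: Fix a real symmetric shift ${\bf S}={\bf U}{\pmb\Lambda}{\bf U}^\top$ on a graph of order $N\ge2$, with ${\bf U}$ orthogonal and ${\pmb\Lambda}$ diagonal. The Fourier transform of a real signal ${\bf x}$ is $\widehat{\bf x}={\bf U}^\top{\bf x}$. Its entries are indexed by $V_N=\{1,\ldots,N\}$.

\item \textit{Shift-invariant channel}: We consider channels
\begin{equation}\label{channel}
{\bf H}={\bf U}{\pmb\Gamma}{\bf U}^\top,\qquad {\pmb\Gamma}=\operatorname{diag}[\gamma(1),\ldots,\gamma(N)],
\end{equation}
with real frequency responses $\gamma(n)$. When ${\bf S}$ has distinct eigenvalues, as in \cite{ZSS}, these are exactly the real matrices that commute with ${\bf S}$.

\item \textit{Empirical moments}: For vectors ${\bf v}_1,\ldots,{\bf v}_M$, write
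\[
\E_M{\bf v}=\frac1M\sum_{m=1}^M{\bf v}_m,\qquad
{\rm cov}_M({\bf v})=\frac1M\sum_{m=1}^M({\bf v}_m-\E_M{\bf v})({\bf v}_m-\E_M{\bf v})^\top.
\]
\end{enumerate}

\section{Estimation of the channel and reconstruction of the sources}\label{main.sec}

We work under \cite[Assumption 3.1]{ZSS}, together with the fourth moment condition imposed in \cite[(3.5)]{ZSS}.

\begin{assumption}\label{assump}
\begin{itemize}
\item[(i)] The channel has the form \eqref{channel}.
\item[(ii)] The sources ${\bf x}_m$ are independent copies of a vector ${\bf x}$ with $\E{\bf x}={\bf 0}$ and $\E\|{\bf x}\|_2^4<\infty$. The matrix ${\rm cov}(\widehat{\bf x})=[C_{\widehat{\bf x}}(n,n')]$ is known.
\item[(iii)] The noises ${\bf n}_m\sim{\mathcal N}({\bf 0},\sigma^2{\bf I})$ are independent of one another and of the sources.
\item[(iv)] The pairs $(n,n')$ with $n\ne n'$ and $C_{\widehat{\bf x}}(n,n')\ne0$ form the edge set $R$ of a connected graph ${\mathcal S}=(V_N,R)$, the source graph.
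\end{itemize}
\end{assumption}

For $n\in V_N$ and $(n,n')\in R$, put
\[
c(n)=C_{\widehat{\bf x}}(n,n),\qquad a(n)=\sqrt{c(n)}\,\gamma(n),\qquad
d(n,n')=\frac{\sqrt{c(n)c(n')}}{C_{\widehat{\bf x}}(n,n')},
\]
and let $D_0=\max_{(n,n')\in R}|d(n,n')|$. Every vertex of ${\mathcal S}$ has a neighbor, so the Cauchy--Schwarz inequality gives $c(n)>0$ and $D_0\ge1$.

Let ${\bf y}$ have the common distribution of the observations. We write $C(n,n')$ and $C_M(n,n')$ for the entries of ${\rm cov}(\widehat{\bf y})$ and ${\rm cov}_M(\widehat{\bf y})$. Since ${\rm cov}(\widehat{\bf y})={\pmb\Gamma}\,{\rm cov}(\widehat{\bf x})\,{\pmb\Gamma}+\sigma^2{\bf I}$, we have
\begin{equation}\label{cov}
C(n,n)=a(n)^2+\sigma^2\quad\text{and}\quad d(n,n')C(n,n')=a(n)a(n'),\qquad (n,n')\in R.
\end{equation}
For $\epsilon>0$, let $\Omega_\epsilon$ be the event that
\[
|\E_M\widehat y(n)|\le\epsilon\quad\text{and}\quad |C_M(n,n')-C(n,n')|\le\epsilon\quad\text{for all } n,n'\in V_N.
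\]
By Proposition \ref{approx.prop}, there is a constant $C_0$, independent of $M$ and $\epsilon$, such that
\begin{equation}\label{prob}
\Pr(\Omega_\epsilon)\ge1-C_0M^{-1}\epsilon^{-2}.
\end{equation}
This is also the property that defines $C_0$ in \cite[(3.5)]{ZSS}. The arguments in this section are deterministic on $\Omega_\epsilon$, so they apply with any $C_0$ for which \eqref{prob} holds.

\subsection{Magnitudes of the frequency responses}

For $(n,n')\in R$, set
\begin{gather*}
\alpha_M(n,n')=C_M(n,n)-C_M(n',n'),\qquad \beta_M(n,n')=C_M(n,n')/C_{\widehat{\bf x}}(n,n'),\\
\mu_M(n,n')=\alpha_M(n,n')^2+4c(n)c(n')\beta_M(n,n')^2.
\end{gather*}
With $\theta(n)$ the degree of $n$ in ${\mathcal S}$, the magnitude estimator \cite[(3.10)]{ZSS} is
\begin{equation}\label{mag.def}
|\gamma_M(n)|^2=\frac1{\theta(n)}\sum_{n':\,(n,n')\in R}\frac{\sqrt{\mu_M(n,n')}+\alpha_M(n,n')}{2c(n)}.
\end{equation}
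The next proposition bounds its error in terms of
\[
b(n)=\sqrt{c(n)}\,|\gamma_M(n)|\quad\text{and}\quad
r(n)=\min_{n':\,(n,n')\in R}\sqrt{a(n)^2+a(n')^2}\ \ge|a(n)|.
\]

\begin{prop}\label{mag.prop}
Under Assumption \ref{assump}, on the event $\Omega_\epsilon$ we have
\[
r(n)\,\big|b(n)-|a(n)|\big|\le3D_0\epsilon,\qquad n\in V_N.
\]
\end{prop}

\begin{proof}
Fix $n$. For a neighbor $n'$, put $z=a(n)+ia(n')$. By \eqref{cov},
\[
z^2=C(n,n)-C(n',n')+2i\,d(n,n')C(n,n').
\]
Let $w$ be either square root of the same expression with $C_M$ in place of $C$. Then
\begin{equation}\label{key}
|w-z|\,|w+z|=|w^2-z^2|\le2\epsilon\sqrt{1+D_0^2}\le3D_0\epsilon.
\end{equation}
Taking real parts shows that both factors on the left are at least $\big||\re w|-|a(n)|\big|$. The larger factor is at least $|z|\ge r(n)$, because $(w+z)-(w-z)=2z$. Hence
\begin{equation}\label{edge}
r(n)\,\big||\re w|-|a(n)|\big|\le3D_0\epsilon.
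\end{equation}
The numerator in \eqref{mag.def} equals $|w^2|+\re(w^2)=2(\re w)^2$. Thus $b(n)^2$ is the average of $(\re w)^2$ over the neighbors $n'$. So $b(n)$ lies between the least and the greatest value of $|\re w|$, and \eqref{edge} gives the result.
\end{proof}

\subsection{Signs of the frequency responses}

For $(n,n')\in R$, define
\[
\rho(n,n')=\frac{|C(n,n')|}{\sqrt{C(n,n)C(n',n')}},\qquad
\rho_M(n,n')=\frac{|C_M(n,n')|}{\sqrt{C_M(n,n)C_M(n',n')}},
\]
with $0/0=0$. Given a threshold $\delta>0$, the observation graph ${\mathcal D}_M$ is obtained from ${\mathcal S}$ by keeping the edges with $\rho_M(n,n')\ge\delta$. In each component of ${\mathcal D}_M$, \cite[Algorithm 1]{ZSS} chooses a spanning tree and gives one anchor vertex an arbitrary sign. The remaining signs $\tau(n)\in\{-1,1\}$ are determined by
\begin{equation}\label{sign.def}
\tau(n)\tau(n')=\sgn\beta_M(n,n')\quad\text{on every tree edge }(n,n').
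\end{equation}
The output is the channel ${\bf H}_M$ with frequency responses $\gamma_M(n)=\tau(n)|\gamma_M(n)|$. We allow the trees, the anchors and their signs to be chosen in any way.

The hypothesis on $\epsilon$ in \cite[Theorem 3.4]{ZSS} is
\begin{equation}\label{old}
\epsilon\le\frac1{6D_0}\min\Big(D_0\delta\sigma^2,\ \min_{n\in V_N}a(n)^2\Big).
\end{equation}
We only need $\epsilon\le\kappa/3$, where
\[
\kappa=\min\{|C(n,n')|:\ n=n'\ \text{or}\ (n,n')\in R\}.
\]
By \eqref{cov}, $\kappa\ge\min_n a(n)^2/D_0$, so \eqref{old} implies $\epsilon\le\kappa/6$. The following statement therefore contains \cite[Theorem 3.4]{ZSS}, whose bound is the rightmost term in \eqref{main.eq}.

\begin{thm}\label{main.thm}
Let the model \eqref{model} satisfy Assumption \ref{assump}, with $\gamma(n)\ne0$ for all $n\in V_N$. Take $0<\delta\le\frac12\min_{(n,n')\in R}\rho(n,n')$ and $0<\epsilon\le\kappa/3$. Then on $\Omega_\epsilon$, and hence with probability at least $1-C_0M^{-1}\epsilon^{-2}$, there is $s\in\{-1,1\}$ such that
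\begin{equation}\label{main.eq}
|\gamma_M(n)-s\gamma(n)|\le\frac{3D_0\epsilon}{\sqrt{c(n)}\,r(n)}\le\frac{3D_0\epsilon}{C_{\widehat{\bf x}}(n,n)|\gamma(n)|},\qquad n\in V_N.
\end{equation}
\end{thm}

\begin{proof}
Since $\epsilon\le\kappa/3$, the ratio $C_M(n,n')/C(n,n')$ lies in $[2/3,4/3]$ whenever $n=n'$ or $(n,n')\in R$. On every edge of ${\mathcal S}$ we therefore have
\[
\rho_M(n,n')\ge\tfrac12\rho(n,n')\ge\delta\quad\text{and}\quad
\sgn\beta_M(n,n')=\sgn\big(\gamma(n)\gamma(n')\big).
\]
By the first relation ${\mathcal D}_M={\mathcal S}$, so a single tree spans $V_N$. By the second relation and \eqref{sign.def}, $\tau(n)\sgn\gamma(n)$ takes the same value at both ends of each tree edge. It is thus a constant $s$. Consequently $\sqrt{c(n)}\,|\gamma_M(n)-s\gamma(n)|=\big|b(n)-|a(n)|\big|$, and Proposition \ref{mag.prop} yields \eqref{main.eq}.
\end{proof}

\begin{rem}{\rm
The proof gives $s=\tau(v)\sgn\gamma(v)$, where $v$ is the anchor. So $s$ records the arbitrary choice made by the algorithm, and it is nonrandom if the anchor and its sign are fixed in advance. The theorem also covers the noiseless case $\sigma=0$, in which no positive $\epsilon$ satisfies \eqref{old}.}
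\end{rem}

\subsection{Blind deconvolution of the source signals}

The proof of the main theorem is complete. For completeness, we show that \eqref{key} also supplies the other error bounds in \cite{ZSS} for the magnitudes, the noise level and the reconstruction. After \eqref{squared}, the deductions follow those of that paper.

By \eqref{key}, $|(\re w)^2-a(n)^2|=|\re(w-z)\re(w+z)|\le3D_0\epsilon$ on $\Omega_\epsilon$. Averaging over the neighbors of $n$ gives
\begin{equation}\label{squared}
|b(n)^2-a(n)^2|\le3D_0\epsilon.
\end{equation}
Together with \eqref{cov}, this implies
\begin{equation}\label{noise}
|C_M(n,n)-b(n)^2-\sigma^2|\le(3D_0+1)\epsilon.
\end{equation}
The noise estimator $\sigma_M^2=N^{-1}\sum_n|C_M(n,n)-b(n)^2|$ is therefore within $(3D_0+1)\epsilon$ of $\sigma^2$. This and \eqref{squared} are the conclusions of \cite[Proposition 3.2]{ZSS}, here for every $\epsilon>0$.

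The blind reconstruction $\widetilde{\bf x}_m$ of \cite{ZSS} and the frequencywise Wiener reconstruction ${\bf x}_{m,W}$ are defined by
\[
\widehat{\widetilde x}_m(n)=\frac{\gamma_M(n)c(n)}{C_M(n,n)}\,\widehat y_m(n),\qquad
\widehat x_{m,W}(n)=\frac{\gamma(n)c(n)}{C(n,n)}\,\widehat y_m(n).
\]
Let ${\bf y}_m^*={\bf H}_M\widetilde{\bf x}_m-{\bf y}_m$ be the residuals, and write ${\rm cov}_M(\widehat{{\bf y}^*})=[C_M^*(n,n')]$. The two parts of the next theorem contain \cite[Theorem 3.5]{ZSS} and \cite[(3.45)]{ZSS}, respectively.

\begin{thm}\label{deconv.thm}
Under Assumption \ref{assump}, the following statements hold on $\Omega_\epsilon$ for all $n,n'\in V_N$ and $1\le m\le M$.
\begin{itemize}
\item[(i)] If $16D_0\epsilon\le\sigma^2$, then
\[
|\E_M\widehat{y^*}(n)|\le\epsilon\quad\text{and}\quad
|C_M^*(n,n')|\le\epsilon+\frac{16}{9}\,\frac{|C(n,n')|\,\sigma^4}{C(n,n)C(n',n')}.
\]
\item[(ii)] If the hypotheses of Theorem \ref{main.thm} hold and $\epsilon\le\kappa/5$, then with the same sign $s$,
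\[
|\widehat{\widetilde x}_m(n)-s\,\widehat x_{m,W}(n)|\le\frac{5D_0\epsilon}{|\gamma(n)|\,C(n,n)}\,|\widehat y_m(n)|.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) We have $\widehat{y_m^*}(n)=-\nu(n)\widehat y_m(n)$, where $\nu(n)=(C_M(n,n)-b(n)^2)/C_M(n,n)$. By \eqref{noise}, the numerator lies in $[3\sigma^2/4,5\sigma^2/4]$. The denominator is at least $15C(n,n)/16$, since $\epsilon\le\sigma^2/16\le C(n,n)/16$. Hence
\[
0\le\nu(n)\le\min\Big(1,\frac{4\sigma^2}{3C(n,n)}\Big).
\]
Both bounds now follow from $|\E_M\widehat{y^*}(n)|\le\nu(n)\epsilon$ and $|C_M^*(n,n')|\le\nu(n)\nu(n')(\epsilon+|C(n,n')|)$.

(ii) We omit the arguments $n$ and $(n,n)$. Using \eqref{main.eq}, $\gamma^2c\le C$ and $C_M\ge4C/5$, we obtain
\[
\Big|\frac{\gamma_Mc}{C_M}-\frac{s\gamma c}{C}\Big|
\le\frac1{C_M}\Big(c|\gamma_M-s\gamma|+\frac{|\gamma|c\,\epsilon}{C}\Big)
\le\frac{(3D_0+1)\epsilon}{|\gamma|C_M}\le\frac{5D_0\epsilon}{|\gamma|C}.\qedhere
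\]
\end{proof}

\section{A demonstration on cycle graphs}\label{cycle.sec}

In this section, we evaluate the bounds for the source model of \cite[Section 4.1]{ZSS}. Let ${\rm cov}(\widehat{\bf x})=\alpha{\bf I}+\beta{\bf L}$, where ${\bf L}$ is the Laplacian of the cycle on $N\ge3$ vertices, $\alpha\ge0$ and $\beta>0$. Then ${\mathcal S}$ is that cycle, $c(n)=\alpha+2\beta$ and $D_0=(\alpha+2\beta)/\beta$.

Suppose that the channel nearly removes one frequency. Specifically, let $|\gamma(1)|=t$ with $0<t\le\min(1,\sigma^2/\beta)$, and let $|\gamma(n)|=1$ for $n\ne1$. Choose $\delta$ as in Theorem \ref{main.thm}. Condition \eqref{old} forces $\epsilon\le\beta t^2/6$, and the bound of \cite{ZSS} at the weak frequency is $3\epsilon/(\beta t)$. On the other hand, $\kappa=\beta t$ and $r(n)\ge\sqrt{\alpha+2\beta}$ for all $n$. Theorem \ref{main.thm} thus allows every $\epsilon\le\beta t/3$, and on $\Omega_\epsilon$ it gives
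\[
|\gamma_M(n)-s\gamma(n)|\le3\epsilon/\beta,\qquad n\in V_N.
\]
For a fixed source and noise level, the constant $C_0$ of Proposition \ref{approx.prop} stays bounded as $t\to0$. The sample size that these results require for recovering all relative signs with a prescribed confidence therefore drops from order $t^{-4}$ to order $t^{-2}$.

\appendix

\section{Empirical moments of the noisy observations}

In this appendix, we prove \eqref{prob}. As in \cite[Appendix A]{ZSS}, the argument is a second moment estimate. We include the term that comes from subtracting the empirical mean.

\begin{prop}\label{approx.prop}
Under Assumption \ref{assump}, inequality \eqref{prob} holds for all $M\ge1$ and $\epsilon>0$ with $C_0=\E\|{\bf y}\|_2^2+8\,\E\|{\bf y}\|_2^4<\infty$.
\end{prop}

\begin{proof}
The vectors $\widehat{\bf y}_m$ are independent and centered, and $K:=\E\|\widehat{\bf y}_m\|_2^4=\E\|{\bf y}\|_2^4$ is finite. With ${\bf u}=\E_M\widehat{\bf y}$, we have $\E\|{\bf u}\|_2^2=\E\|{\bf y}\|_2^2/M$ and
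\[
{\pmb\Delta}:={\rm cov}_M(\widehat{\bf y})-{\rm cov}(\widehat{\bf y})={\bf A}-{\bf u}{\bf u}^\top,\qquad
{\bf A}=\frac1M\sum_{m=1}^M\big(\widehat{\bf y}_m\widehat{\bf y}_m^\top-{\rm cov}(\widehat{\bf y})\big).
\]
The summands of ${\bf A}$ are independent and centered, so its Frobenius norm satisfies $\E\|{\bf A}\|_F^2\le K/M$. Next,
\[
\|{\bf u}{\bf u}^\top\|_F^2=\|{\bf u}\|_2^4=M^{-4}\sum_{j,k,l,m}\langle\widehat{\bf y}_j,\widehat{\bf y}_k\rangle\langle\widehat{\bf y}_l,\widehat{\bf y}_m\rangle.
\]
A term in which some index occurs exactly once has mean zero. At most $3M^2$ terms remain, and each has mean at most $K$ by H\"older's inequality. Hence $\E\|{\pmb\Delta}\|_F^2\le2K/M+6K/M^2\le8K/M$. The variable $\|{\bf u}\|_2^2+\|{\pmb\Delta}\|_F^2$ thus has mean at most $C_0/M$, and it exceeds $\epsilon^2$ outside $\Omega_\epsilon$. Markov's inequality gives \eqref{prob}.
\end{proof}

\end{document}
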